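# Edgeworth Expansions of Every Order for Latin Hypercube Sampling, With Constants Free of the Dimension

Claude

*Autonomous unpublished manuscript*

Stein (1987) obtained a normal limit for the mean of a Latin hypercube sample of size $N$ with independent inputs. This article extends that limit to an Edgeworth expansion of any length. If the integrand has $s\ge3$ finite moments and a four-point contrast of its values satisfies Cramér's condition, the expansion for the standardized mean has error $O(N^{-(s-2)/2})$, as it does for independent sampling. The underlying inequality holds for every $N\ge3$ with a constant depending on $s$ alone, so the number of inputs may be arbitrarily large relative to $N$. Cramér's condition on the integrand itself is shown to be insufficient. For integer-valued integrands with an aperiodic contrast, individual probabilities are expanded to the same accuracy. With four moments and Cramér's condition on the contrast, two-sided Student intervals from a fixed number of replicated samples have coverage error $O(N^{-1})$.

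KEY WORDS: Asymptotic expansion; Cumulants; Local limit theorem; Random permutations; High-dimensional integration.

## 1. INTRODUCTION

Consider a computer model with $K$ independent random inputs $\mathbf X=(X_1,\dots,X_K)$ and a real output $h(\mathbf X)$. A common estimate of $Eh$ is

$$\bar h=N^{-1}\sum_{j=1}^N h(\mathbf X_j),\tag{1}$$

where $\mathbf X_1,\dots,\mathbf X_N$ is a Latin hypercube sample (McKay, Beckman, and Conover 1979). When runs are expensive, $N$ is moderate and may well be smaller than $K$. One would then like to know how the distribution of $\bar h$ departs from normality, and whether the departure grows with $K$.

Stein (1987) found that $N\operatorname{var}\bar h\to Er^2$, where $r$ is the residual from the best additive fit to $h$. His Theorem 2 states that $N^{1/2}(\bar h-Eh)$ is asymptotically normal if $Eh^4<\infty$. Owen (1992) proved a central limit theorem for bounded $h$. Loh (1996) obtained a Berry–Esseen bound of order $N^{-1/2}$ under a third moment, with a constant depending on $K$.

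More is known for $K=2$, where (1) is a sum along a single random permutation. For such sums, Bolthausen (1984) and Chen and Fang (2015) gave Berry–Esseen bounds. Does (1983) and Schneller (1989, 2026) gave expansions with one or two correction terms for deterministic scores. Barbour, Röllin, and Ross (2019) gave local limit bounds, and Liu, Liu, and Lu (2026) gave moderate deviations with a skewness correction. I know of no published Edgeworth expansion for Latin hypercube sampling with general $K$.

Here I obtain expansions of every order, under the moment assumptions used for independent sums, with constants that do not involve $K$. The main difficulty is that, when $K$ is much larger than $N$, even two rows of the sample are far from independent in total variation. I avoid comparing their joint law with a product law by working with averages over random boxes.

Section 2 sets up the notation, and Section 3 gives the cumulant bounds and the expansion. Section 4 concerns confidence intervals, and Section 5 treats integer-valued outputs such as failure indicators. Section 6 checks the assumptions, uniformly in $K$, for a tolerance model. The theorems are proved in the appendixes, where the sources of the tools are indicated.

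## 2. LATIN HYPERCUBE SAMPLING

After composing $h$ with the marginal quantile functions, we may take $\mathbf X$ uniform on $[0,1)^K$. The sample is

$$X_{jk}=N^{-1}(p_{jk}-1+\xi_{jk}),$$

where the columns of $(p_{jk})$ are uniform random permutations of $1,\dots,N$, the $\xi_{jk}$ are uniform on $[0,1)$, and all of these are independent. The intervals $[(i-1)/N,i/N)$ are the *strata*. Throughout, $N\ge3$. I write $Eg$ and $\|g\|_q$ for the mean and $L^q$ norm of a function on the cube, and $S(g)=\sum_j g(\mathbf X_j)$.

Let $E_k$ integrate out $x_k$, and let $D_k$ average over the stratum containing $x_k$. The operators

$$P_d=\sum_{|u|=d}\ \prod_{k\in u}(D_k-E_k)\prod_{k\notin u}E_k,\qquad d=0,\dots,K,$$

where $u$ ranges over subsets of $\{1,\dots,K\}$, are mutually orthogonal projections. Their sum averages a function over each of the $N^K$ cells. The operator $A=P_0+P_1$ projects onto additive functions that are constant on cells. The sample integrates these exactly: $S(Ag)=NEg$.

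Call $g$ *reduced* if $Ag=0$, and put

$$\rho=h-Ah,\qquad v=E\rho^2,\qquad \sigma^2=\operatorname{var}S(h).$$

I assume that $0<v<\infty$. The standardized error is

$$W=\frac{\bar h-Eh}{(\operatorname{var}\bar h)^{1/2}}=\frac{S(\rho)}{\sigma}.$$

The function $\rho$ is the finite-sample version of Stein's residual $r$. We have $v\ge Er^2$, and $\rho\to r$ in $L^q$ as $N\to\infty$ for fixed $h\in L^q$. Lemma 2 in Appendix A shows that $\|\rho\|_q\le C_q\|h\|_q$ for $1<q<\infty$, whatever $K$ and $N$ are.

In one column, averaging over all strata except that of $x_k$ is the operator $E_k-(D_k-E_k)/(N-1)$. Multiplying over columns gives

$$E[g(\mathbf X_2)\mid\mathbf X_1]=\sum_d(1-N)^{-d}P_dg(\mathbf X_1).\tag{2}$$

This yields the familiar variance formula $\sigma^2=Nv+N(N-1)\sum_{d\ge2}(1-N)^{-d}\|P_d\rho\|_2^2$. In particular,

$$|\sigma^2-Nv|\le \frac{Nv}{N-1},\qquad \frac23\le\frac{Nv}{\sigma^2}\le2.\tag{3}$$

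## 3. THE ASYMPTOTIC EXPANSION UNDER LATIN HYPERCUBE SAMPLING

The first result says that all cumulants obey the same bounds as under independent sampling.

**Theorem 1.** *Let $q_1,\dots,q_p\in[1,\infty)$ satisfy $\sum 1/q_i\le1$, and let $u_i\in L^{q_i}$. Then*

$$|\operatorname{cum}(S(u_1),\dots,S(u_p))|\le CN\prod_{i=1}^p\|u_i\|_{q_i},\tag{4}$$

*where $C$ depends only on $q_1,\dots,q_p$. If $Eh^4<\infty$, the third and fourth cumulants of $S(h)$ are*

$$NE\rho^3+O(\|\rho\|_4^3),\qquad N\{E\rho^4-3v^2-3\|P_1(\rho^2)\|_2^2\}+O(\|\rho\|_4^4),\tag{5}$$

*with absolute implied constants.*

The proof is in Appendix B. Now fix an integer $s\ge3$ with $E|h|^s<\infty$, and let $\kappa_j$ be the $j$th cumulant of $W$. Define polynomials $Q_l$ and the Edgeworth approximation $G_s$ by

$$\exp\Big(\sum_{j=3}^{s-1}\frac{\kappa_jz^j}{j!}w^{j-2}\Big)=\sum_{l\ge0}Q_l(z)w^l,\qquad G_s=\sum_{l=0}^{s-3}Q_l\Big(-\frac d{dx}\Big)\Phi,\tag{6}$$

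where $\Phi$ is the standard normal distribution function. The Fourier–Stieltjes transform of $G_s$ is $\hat G_s(t)=e^{-t^2/2}\sum_{l\le s-3}Q_l(it)$.

To approximate a distribution function beyond order $N^{-1/2}$ by a smooth function, one must rule out lattice behavior. The condition used here ignores additive terms. For $J\subset\{1,\dots,K\}$, define the contrast

$$\Delta(\mathbf x,\mathbf y,J)=h(\mathbf x)+h(\mathbf y)-h(\mathbf x_J,\mathbf y_{J^c})-h(\mathbf y_J,\mathbf x_{J^c}).\tag{7}$$

Adding an additive function to $h$ does not change it. A binary version was proposed as a test of additivity by Dinur and Golubev (2019).

Let $\Delta$ denote (7) evaluated at two independent uniform points and an independent uniformly chosen subset $J$. Its distribution does not depend on $N$. Put

$$\chi(\tau)=E\cos\tau\Delta,\qquad L_s=\frac{NE|\rho|^s}{\sigma^s},\qquad \tau_0=\frac{v}{32E|\rho|^3}.$$

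**Theorem 2.** *For each integer $s\ge3$ there is a constant $C_s$, depending only on $s$, such that the following hold for all $K\ge1$, $N\ge3$, and $h\in L^s$ with $v>0$.*

*(a) For all real $t$,*

$$|Ee^{itW}-\hat G_s(t)|\le C_sL_s(1+|t|)^{s-2}.$$

*(b) For every $\tau_1\ge\tau_0$,*

$$\sup_x|P(W\le x)-G_s(x)|\le C_s\Big\{L_s+\frac1{\sigma\tau_1}+\int_{\tau_0}^{\tau_1}e^{-N(1-\chi(\tau))/96}\,\frac{d\tau}\tau\Big\}.\tag{8}$$

The proof is in Appendix C. Part (a) gives expansions of every order for smooth test functions, by Fourier inversion, with no condition on $\chi$. Part (b) is the counterpart of Osipov's inequality for independent sums (Petrov 1975, chap. VI).

By (3),

$$\sigma\tau_0\ge(48L_3)^{-1}.\tag{9}$$

Thus the first case of (8), with $s=3$ and $\tau_1=\tau_0$, bounds the distance to normality by $CL_3$. This already implies Stein's theorem in the nondegenerate case $Er^2>0$. For higher orders, take $\tau_1=N^s\tau_0$ to get the following:

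**Corollary 1.** *Suppose that, for some $\beta<\infty$ and $\gamma>0$,*

$$E|\rho|^s\le\beta v^{s/2}\qquad\text{and}\qquad \chi(\tau)\le1-\gamma\ \text{ for all }\tau\ge\tau_0.\tag{10}$$

*Then, for every $K$,*

$$\sup_x|P(W\le x)-G_s(x)|\le C(s,\beta,\gamma)N^{-(s-2)/2}.$$

For a fixed $h\in L^s$, condition (10) holds with $\beta$ and $\gamma$ independent of $N$ as soon as $\Delta$ satisfies Cramér's condition,

$$\limsup_{\tau\to\infty}\chi(\tau)<1.\tag{11}$$

Indeed, (11) forces $Er^2>0$, so $v$ and $\tau_0$ are bounded away from 0. It also implies that $\sup_{\tau\ge\delta}\chi(\tau)<1$ for each $\delta>0$.

Condition (11) holds, for example, if there is one open box on which $h$ is continuously differentiable and not additive. For some $J$, the function (7) is then nonconstant on pairs of points in that box, so its gradient is nonzero on an open set. The law of $\Delta$ therefore has an absolutely continuous component, and (11) follows from the Riemann–Lebesgue lemma.

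For $s=5$, combining (3), (5), and Corollary 1 gives, under (10),

$$P(W\le x)=\Phi(x)-\Phi'(x)\Big\{\frac{\lambda_3H_2(x)}{6N^{1/2}}+\frac{\lambda_4H_3(x)}{24N}+\frac{\lambda_3^2H_5(x)}{72N}\Big\}+O(N^{-3/2}).\tag{12}$$

Here $H_2=x^2-1$, $H_3=x^3-3x$, $H_5=x^5-10x^3+15x$, and

$$\lambda_3=\frac{E\rho^3}{v^{3/2}},\qquad \lambda_4=\frac{E\rho^4}{v^2}-3-\frac{3\|P_1(\rho^2)\|_2^2}{v^2}.$$

The first correction is the one for an independent sample of residuals. The second is not, because stratification also removes the main effects of $\rho^2$ and so lowers the kurtosis. For fixed $h$, the quantity $\|P_1(\rho^2)\|_2^2$ converges to $\sum_k\operatorname{var}E(r^2\mid X_k)$.

One cannot replace (11) by Cramér's condition on $h(\mathbf X)$ or $r(\mathbf X)$. Take $K=2$ and $h(\mathbf x)=(x_1-x_2)\bmod1$. Both $h(\mathbf X)$ and $r(\mathbf X)=h(\mathbf X)-\frac12$ are uniformly distributed, but

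$$S(h)=\#\{j:X_{j1}<X_{j2}\}+N^{-1}\sum_j(\xi_{j1}-\xi_{j2}),$$

and the last term has variance $1/(6N)$. By Chebyshev's inequality, $W$ lies with probability at least $\frac12$ in a union of $O(N^{1/2})$ intervals of length $O(N^{-1})$. One of these has probability at least a constant times $N^{-1/2}$. Hence no approximation with a uniformly bounded derivative has error $o(N^{-1/2})$. In this example $\Delta$ is integer valued.

## 4. CONFIDENCE INTERVALS

Following Iman and Conover (1980), Stein (1987, sec. 4) suggested estimating the variance from $\alpha\ge2$ independent Latin hypercube samples. Let each have size $N$, and form the usual two-sided Student interval, with $\alpha-1$ degrees of freedom, from their means.

**Corollary 2.** *If (10) holds with $s=4$, the coverage probability differs from its nominal value by at most $C(\alpha,\beta,\gamma)/N$, for every $K$.*

To see this, write the coverage event as $(W_1,\dots,W_\alpha)\in\mathcal R$. The set $\mathcal R$ is defined by a homogeneous quadratic inequality. Thus $\mathcal R=-\mathcal R$, and each section parallel to an axis is a union of at most two intervals. By Corollary 1, replacing the laws of the $W_i$ one at a time by the signed measure $dG_4$, whose total variation is bounded, changes the probability by $O(N^{-1})$.

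The resulting density is $\prod_i\Phi'(w_i)\{1+\kappa_3H_3(w_i)/6\}$. Its leading term gives the nominal coverage. The term linear in $\kappa_3$ is odd and integrates to 0 over $\mathcal R$. The remaining terms contribute $O(\kappa_3^2)=O(N^{-1})$.

## 5. LATIN HYPERCUBE SAMPLING WITH INTEGER OUTPUTS

If $h$ indicates the failure of a device, then (11) cannot hold. The natural object is now the probability of each possible count.

**Theorem 3.** *In the setting of Theorem 2, suppose that $h$ is integer valued. Then $\tau_0<\pi$, and*

$$\sup_{m\in\mathbb Z}\Big|\sigma P(S(h)=m)-G_s'\Big(\frac{m-NEh}\sigma\Big)\Big|\le C_sL_s+\frac\sigma\pi\int_{\tau_0}^\pi e^{-N(1-\chi(\tau))/96}\,d\tau.\tag{13}$$

The proof is in Appendix C. For fixed $h$, the right side is $O(N^{-(s-2)/2})$ if $\Delta$ is aperiodic, meaning that the values it takes with positive probability have greatest common divisor 1. Indeed, $\chi<1$ on $(0,\pi]$ in that case. For indicators, one number controls the whole bound.

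**Corollary 3.** *If $h$ is an indicator and $P(|\Delta|=1)\ge\theta>0$, then the left side of (13) is at most $C(s,\theta)N^{-(s-2)/2}$, for every $s\ge3$ and every $K$.*

Since $\Delta$ can be computed from $\rho$ in place of $h$, we have $\theta\le E\Delta^2\le16v$. Also, $\|\rho\|_s\le C_s$, $\sigma^2\le N$, and $1-\chi(\tau)\ge\theta(1-\cos\tau)$. Substituting these bounds in (13) proves the corollary.

## 6. APPLICATION TO A TOLERANCE MODEL

In Stein's printer actuator example, the impact energy is nearly linear in normally distributed inputs. The outputs of interest include its squared deviation from a target and an indicator that it is out of tolerance. Consider the idealization

$$\ell=\sum_{k=1}^Kb_k\zeta_k,\qquad \sum_kb_k^2=1,\qquad \max_kb_k^2\le\tfrac12,$$

with independent standard normal $\zeta_k$. Given $J$, split $\ell$ into its parts $\ell_1$ on $J$ and $\ell_2$ on $J^c$, and use primes for an independent copy. Put $w=\sum_{k\in J}b_k^2$ and $y=4w(1-w)$. Then $0\le y\le1$ and $Ey=1-\sum b_k^4\ge\frac12$.

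For $h=\ell^2$, we have $\Delta=2(\ell_1-\ell_1')(\ell_2-\ell_2')$, so $\chi(\tau)=E(1+4y\tau^2)^{-1/2}$. Convexity in $y$ gives

$$1-\chi(\tau)\ge\tfrac12\{1-(1+4\tau^2)^{-1/2}\}.$$

Moreover, $v\ge Er^2=2(1-\sum b_k^4)\ge1$ and $\|\rho\|_s\le C_s$. Corollary 1 therefore gives an error of at most $C_sN^{-(s-2)/2}$ for all $K$, all $N\ge3$, and all such coefficients.

For $h=1\{|\ell|>c\}$ with $c>0$, we have $\Delta=1$ whenever $\ell_1,\ell_2\in(.6c,.7c)$ and $|\ell_1'|,|\ell_2'|<.1c$. Since $P(y\ge\frac14)\ge\frac13$, the probability of this event has a positive lower bound depending only on $c$. Corollary 3 therefore also applies uniformly in $K$.

## 7. CONCLUSIONS

Under the usual moment assumptions and a nonlattice condition on the contrast (7), the mean of a Latin hypercube sample has Edgeworth expansions with the same order of error as an independent mean. The constants in the bounds do not involve the number of inputs. Integer-valued outputs with an aperiodic contrast have corresponding local expansions.

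The results concern independent inputs and standardize by the exact variance. The constants $C_s$ have not been evaluated numerically.

## APPENDIX A: INEQUALITIES FOR GROUPS OF ROWS

In the appendixes, $C$ and $c$ are positive constants depending only on the exponents under discussion, and $q'=q/(q-1)$. Functions may be complex valued.

I use two classical facts. First, the expectation of a convex function of a sum sampled without replacement is at most its value under sampling with replacement (Hoeffding 1963, theorem 4). Second, for $q\ge2$, a sum of $n$ independent copies of a centered variable $\zeta$ has $L^q$ norm at most $C(n^{1/2}\|\zeta\|_2+n^{1/q}\|\zeta\|_q)$ (Rosenthal 1970). Both are applied to real and imaginary parts separately.

For a set $I$ of rows, let $B(I)=(B_1,\dots,B_K)$, where $B_k$ is the set of strata these rows occupy in column $k$. The first lemma is a known type of Brascamp–Lieb inequality. Its semigroup proof comes from Carlen, Lieb, and Loss (2006) and Barthe, Cordero-Erausquin, Ledoux, and Maurey (2011).

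**Lemma 1.** *Let $I_1,\dots,I_m$ be disjoint, and let $F_j\ge0$ be a function of $B(I_j)$. If $q_j\in[1,\infty)$ and $1/q_i+1/q_j\le1$ for all $i\ne j$, then $E\prod F_j\le\prod\|F_j\|_{q_j}$.*

*Proof.* By a limiting argument we may assume that $F_j>0$. Let $\omega$ range over the operations that exchange two stratum labels in one column, and put $\mathcal LF=\sum_\omega(F\circ\omega-F)$. Then $H_j=e^{t\mathcal L}(F_j^{q_j})$ is again a positive function of $B(I_j)$.

Put $H=\prod H_j^{1/q_j}$ and $x_j=(H_j\circ\omega)/H_j$. At any configuration, $\omega$ changes at most two of the $B(I_j)$, so at most two $x_j$ differ from 1. The weighted arithmetic–geometric mean inequality gives $\sum(x_j-1)/q_j\ge\prod x_j^{1/q_j}-1$. Hence

$$\frac d{dt}EH=\sum_\omega E\Big[H\sum_j\frac{x_j-1}{q_j}\Big]\ge\sum_\omega E(H\circ\omega-H)=0.$$

The chain generated by $\mathcal L$ is irreducible, so $H_j\to EF_j^{q_j}$ as $t\to\infty$. Comparing $t=0$ with this limit proves the lemma. ∎

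If $|I|=n$, let $\langle g\rangle_n$ be the average of $g$ over the random box whose $k$th side is the union of the strata in $B_k$. Put $g^{[n]}=n\langle g\rangle_n$.

For $m\le N$, take $m$ disjoint groups of $n=\lfloor N/m\rfloor\ge N/(2m)$ rows, and select one row from each. Given the $m$ boxes, the selected rows are independent and uniform in their boxes. Lemma 1 and exchangeability therefore give, for the exponents allowed there,

$$n^m\Big|E\prod_{j=1}^mg_j(\mathbf X_j)\Big|\le\prod_{j=1}^m\|g_j^{[n]}\|_{q_j}.\tag{A.1}$$

**Lemma 2.** *Let $2\le q<\infty$ and $1\le n\le N$.*

*(a) The operator $P_d$ has norm at most $C^d$ on $L^q$ and on $L^{q'}$.*

*(b) If $g$ is reduced, then*

$$\|g^{[n]}\|_q\le C\|g\|_q,\qquad \|E[g(\mathbf X_2)\mid\mathbf X_1]\|_q\le CN^{-2}\|g\|_q.$$

*(c) If $Eg=0$, then*

$$\|g^{[n]}\|_q\le C(N^{1/2}\|P_1g\|_2+N^{1/q}\|g\|_q),\qquad \|g^{[n]}\|_{q'}\le CN^{1/q'}\|g\|_{q'}.$$

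Part (a) is due to Bourgain (1980). The proof adapts to box averages the standard method of tensorizing a one-variable contraction (O'Donnell 2014, chap. 10).

*Proof.* For complex $a$ and $z$, the quantity

$$|a+z|^q-|a|^q-q|a|^{q-2}\operatorname{Re}(\bar az)$$

lies between positive constant multiples of $|a|^{q-2}|z|^2+|z|^q$. This is clear for $a=0$, and otherwise homogeneity reduces it to $a=1$. The ratio is then continuous and positive for $z\ne0$ by strict convexity. It is bounded away from 0 and infinity as $z\to0$, by Taylor's formula, and also as $z\to\infty$. Consequently, for centered $\zeta$,

$$E|a+\zeta|^q-|a|^q\asymp|a|^{q-2}E|\zeta|^2+E|\zeta|^q.\tag{A.2}$$

For a function $g$ of one variable, define

$$\Omega_zg=Eg+zn^{1/2}\langle g-Eg\rangle_n.$$

The inequalities of Hoeffding and Rosenthal give $\|n^{1/2}\langle g-Eg\rangle_n\|_p\le C\|g-Eg\|_p$ for $p=2$ and $p=q$. By (A.2), $\Omega_z$ is an $L^q$ contraction for all complex $z$ with $|z|\le c$.

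Apply $\Omega_z$ to the $K$ variables in turn. Fubini's theorem gives

$$\Big\|\sum_d(zn^{1/2})^d\langle P_dg\rangle_n\Big\|_q\le\|g\|_q,\qquad |z|\le c.$$

Cauchy's formula for the coefficients now yields

$$\|\langle P_dg\rangle_n\|_q\le(cn^{1/2})^{-d}\|g\|_q.\tag{A.3}$$

Taking $n=1$ proves (a) for $q$, and duality proves it for $q'$.

For reduced $g$, we have $\langle g\rangle_n=\sum_{d\ge2}\langle P_dg\rangle_n$. Summing (A.3) proves the first bound in (b) when $cn^{1/2}\ge2$. For smaller $n$, it follows from Jensen's inequality. The second bound follows in the same way from (2) and (a).

For (c), note that $(P_1g)^{[n]}$ is a sum over columns of independent sums sampled without replacement. Replacing these, one column at a time, by sums sampled with replacement produces a sum of $n$ independent copies of $P_1g(\mathbf X)$. Rosenthal's inequality and (a) bound this part as required, and (b) handles $g-P_1g$.

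Finally, the map $g\mapsto\langle g\rangle_n-Eg$ has norm at most 2 on $L^1$. It has norm at most $Cn^{-1/2}$ on $L^2$, by summing (A.3) over $d\ge1$ as before. By Riesz–Thorin interpolation, its norm on $L^{q'}$ is at most $Cn^{-1/q}$. Multiplying by $n$ completes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 1

For bounded $f$, put $Z(f)=E\prod_{j=1}^Nf(\mathbf X_j)$. The $l$th derivative of $Z$ at $f=1$ is the symmetric multilinear form

$$M[u_1,\dots,u_l]=N(N-1)\cdots(N-l+1)\,E\prod_{i=1}^lu_i(\mathbf X_i),$$

interpreted as 0 if $l>N$. The $l$th derivative of $\log Z$ at 1 is

$$\Gamma[u_1,\dots,u_l]=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}M[u_i:i\in I],\tag{B.1}$$

where $\pi$ ranges over set partitions. The chain rule applied to $\log Z(\exp\sum z_iu_i)$ gives

$$\operatorname{cum}(S(u_1),\dots,S(u_p))=\sum_\pi\Gamma\Big[\prod_{i\in I}u_i:I\in\pi\Big].\tag{B.2}$$

If $a=Aa$, then $S(a)$ is constant, so $\log Z(fe^{za})=\log Z(f)+zNEa$. Take $f=1+\sum_{i=2}^lz_iu_i$ and differentiate once in each of $z,z_2,\dots,z_l$ at 0. For $l\ge2$, this gives

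$$\Gamma[a,u_2,\dots,u_l]=-\sum_{i=2}^l\Gamma[u_2,\dots,au_i,\dots,u_l].\tag{B.3}$$

By Hölder's inequality and approximation, these identities extend to $u_i\in L^{q_i}$ with $\sum1/q_i\le1$.

I claim that, for all such exponents,

$$|\Gamma[u_1,\dots,u_l]|\le CN\prod_i\|u_i\|_{q_i}.\tag{B.4}$$

For $l=1$, this holds because $\Gamma[u]=NEu$. For $l\ge2$, every $q_i$ exceeds 1, so Lemma 2(a) allows us to split each $u_i$ into $Au_i$ and a reduced part $w_i$, with norms at most $C\|u_i\|_{q_i}$. Every resulting term with an argument $Au_i$ is bounded by (B.3), Hölder's inequality, and induction on $l$.

It remains to bound $\Gamma[w_1,\dots,w_l]$. Apply (A.1) to each factor in (B.1). If $q_i\ge2$, Lemma 2(b) gives $\|w_i^{[n]}\|_{q_i}\le C\|w_i\|_{q_i}$. At most one exponent is less than 2, and for that one Jensen's inequality gives $\|w_i^{[n]}\|_{q_i}\le N\|w_i\|_{q_i}$. This proves (B.4). Inequality (4) follows from (B.2) and Hölder's inequality.

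For (5), we need two sharper bounds. Using exponent 2 throughout (A.1), and then using the second part of Lemma 2(b), we get for reduced $w_i$ and $w$

$$|\Gamma[w_1,\dots,w_l]|\le C\prod_i\|w_i\|_2,\qquad |\Gamma[g,w]|\le C\|g\|_{4/3}\|w\|_4.\tag{B.5}$$

The third cumulant is $\Gamma[\rho^3]+3\Gamma[\rho^2,\rho]+\Gamma[\rho,\rho,\rho]$, so its formula follows at once. The fourth is

$$\Gamma[\rho^4]+4\Gamma[\rho^3,\rho]+3\Gamma[\rho^2,\rho^2]+6\Gamma[\rho^2,\rho,\rho]+\Gamma[\rho,\rho,\rho,\rho].$$

Write $\rho^2=a+w$ with $a=A(\rho^2)$. Since $E(aw)=0$, identity (B.3) gives

$$\Gamma[\rho^2,\rho^2]=-NEa^2+\Gamma[w,w],\qquad \Gamma[\rho^2,\rho,\rho]=-2\Gamma[a\rho,\rho]+\Gamma[w,\rho,\rho].$$

By (B.5), the fourth cumulant is therefore $NE\rho^4-3NEa^2+O(\|\rho\|_4^4)$. Since $Ea^2=v^2+\|P_1(\rho^2)\|_2^2$, this proves (5). ∎

## APPENDIX C: PROOFS OF THEOREMS 2 AND 3

I first bound the characteristic function and then expand it near the origin. Pairing rows to bound a characteristic function is due, in this form, to Roos (2019), who also gave the underlying inequality for multidimensional permanents. An earlier bound for rank statistics is that of van Zwet (1982). The additional step here is a comparison with $\chi$ that does not involve $K$.

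**Lemma 3.** *For all real $\tau$,*

$$|Ee^{i\tau S(\rho)}|\le e^{-N(1-\chi(\tau))/96}.$$

*For $|t|\le\sigma\tau_0$, we also have $|Ee^{itW}|\le e^{-t^2/27}$.*

*Proof.* Let $T=\rho(\mathbf X_1)+\rho(\mathbf X_2)$ and $B=B(\{1,2\})$. Let $T'$ be a conditionally independent copy of $T$ given $B$, and put

$$\eta(\tau)=E\big|E(e^{i\tau T}\mid B)\big|^2=E\cos\tau(T-T').$$

Form $\lfloor N/2\rfloor\ge N/3$ disjoint pairs of rows. Given their boxes, the pairs and any leftover row are independent. Lemma 1 with exponent 2 gives

$$|Ee^{i\tau S(\rho)}|\le\eta(\tau)^{\lfloor N/2\rfloor/2}\le e^{-N(1-\eta(\tau))/6}.\tag{C.1}$$

Now condition on the unordered pairs $\{X_{1k},X_{2k}\}$, $k=1,\dots,K$, which determine $B$. Exchanging the coordinates outside an independent uniform subset $J$ produces a conditionally independent copy of $(\mathbf X_1,\mathbf X_2)$. Jensen's inequality therefore gives

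$$\eta(\tau)\le\chi_N(\tau):=E\cos\tau\Delta(\mathbf X_1,\mathbf X_2,J).$$

To compare $\chi_N$ with $\chi$, let $\mathbf X$ and $\mathbf X'$ be independent and uniform. Independently for each $k$, choose $X_k''$ uniformly from the strata containing neither $X_k$ nor $X_k'$. This is possible because $N\ge3$. From (7),

$$\begin{aligned}\Delta(\mathbf X,\mathbf X',J)={}&\Delta(\mathbf X,\mathbf X'',J)+\Delta(\mathbf X',\mathbf X'',J)\\&-\Delta((\mathbf X_J,\mathbf X'_{J^c}),\mathbf X'',J)-\Delta((\mathbf X'_J,\mathbf X_{J^c}),\mathbf X'',J).\end{aligned}$$

Given $J$, symmetry among the strata shows that each of the four pairs on the right has the law of $(\mathbf X_1,\mathbf X_2)$. Using $|e^{i\sum a_j}-1|\le\sum|e^{ia_j}-1|$ and taking $L^2$ norms, we get $1-\chi\le16(1-\chi_N)$. With (C.1), this proves the first assertion.

For the second, (2) gives $ET^2\ge2v-v/4$. Two points drawn independently from the box $B$ share a stratum with probability $\frac12$ in each column. The argument for (2) therefore also gives

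$$E[E(T\mid B)^2]=4\sum_{d\ge2}\Big(\frac12-\frac1{2(N-1)}\Big)^d\|P_d\rho\|_2^2\le v.$$

Hence $E(T-T')^2\ge3v/2$, while $E|T-T'|^3\le64E|\rho|^3$. Since $\cos x\le1-x^2/2+|x|^3/6$, we obtain $1-\eta(\tau)\ge v\tau^2/3$ for $|\tau|\le\tau_0$. Now use (C.1) and (3). ∎

The next lemma controls perturbations of the functional $Z$ from Appendix B. Put

$$\nu(g)=N^{1/2}\|P_1g\|_2+N^{1/s}\|g\|_s.$$

**Lemma 4.** *There is a $c>0$ such that, if $g$ and $\tilde g$ are bounded and centered and $\nu(g),\nu(\tilde g)\le\delta\le c$, then $|Z(1+g)-1|\le\frac12$ and*

$$|Z(1+g)-Z(1+\tilde g)|\le C\delta N^{1/s'}\|g-\tilde g\|_{s'}.$$

*Proof.* Since $Eg=0$,

$$Z(1+g)=1+\sum_{m=2}^N\binom NmE\prod_{j=1}^mg(\mathbf X_j).$$

With $n=\lfloor N/m\rfloor$, we have $\binom Nm\le(2en)^m$. By (A.1) with all exponents $s$, and Lemma 2(c), the $m$th term is at most $(C\delta)^m$ in modulus. This proves the first assertion.

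For the second, replace $g$ by $\tilde g$ in one factor at a time. Use exponent $s'$ for $g-\tilde g$ and exponent $s$ for every other factor. These exponents satisfy the pairwise condition of Lemma 1 for all $m$. The $m$th terms thus differ by at most

$$Cm(C\delta)^{m-1}N^{1/s'}\|g-\tilde g\|_{s'}.$$

Summing over $m\ge2$ completes the proof. ∎

Write $\psi(t)=Ee^{itW}$, $L=L_s$, $\varepsilon=L^{1/(s-2)}$, and $Y=\rho/\sigma$. From (3), Hölder's inequality, (9), and Theorem 1,

$$NE|Y|^j\le2\varepsilon^{j-2},\quad |\kappa_j|\le C\varepsilon^{j-2}\quad(2\le j\le s),\qquad N^{-1/2}\le C\varepsilon,\qquad \sigma\tau_0\ge\frac1{96\varepsilon}.\tag{C.2}$$

For $1\le l\le s-3$, the polynomial $Q_l$ has no constant term and has coefficients $O(\varepsilon^l)$. Therefore

$$|\hat G_s(t)-e^{-t^2/2}|\le C\max(1,L)|t|e^{-t^2/4},\qquad \sup|G_s|+\sup|G_s'|\le C\max(1,L).\tag{C.3}$$

**Lemma 5.** *For $|t|\le\sigma\tau_0$,*

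$$|\psi(t)-\hat G_s(t)|\le CL|t|e^{-t^2/30}.$$

*Proof.* In this range, Lemma 3 and $EW=0$, $EW^2=1$ give $|\psi(t)-e^{-t^2/2}|\le\min(t^2,2e^{-t^2/27})$. By (C.3), we may therefore assume that $L$ is smaller than any prescribed positive constant depending on $s$.

*Step 1: Truncation.* Put $U=Y1\{|Y|\le1\}$ and $V=Y-U$. Then

$$NE|V|^q\le L\quad(1\le q\le s),\qquad NE|U|^q\le L\quad(q\ge s).\tag{C.4}$$

Since $Y$ is reduced, $EU=-EV$ and $P_1U=-P_1V$. It follows that

$$N|EU|\le L,\qquad N^{1/2}\big(\|P_1U\|_2+\|V\|_2+\|U^2\|_2\big)\le CL^{1/s}.\tag{C.5}$$

For the term $U^2$, use (C.4) if $s=3$ and (C.2) if $s\ge4$.

Let $\tilde\kappa_j$ be the cumulants of $S(U)$, and put $m_0=2s^2+s$. Theorem 1 gives

$$|\tilde\kappa_j-\kappa_j|\le CL\quad(1\le j<s),\qquad |\tilde\kappa_j|\le CL\quad(s\le j<m_0).\tag{C.6}$$

For the first bound, change one argument at a time from $Y$ to $U$. In (4), give $V$ the exponent $s/(s-j+1)$ and the other $j-1$ arguments the exponent $s$. By (C.4), the product of the norms is at most $L/N$. For the second bound, give every argument the exponent $j$.

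*Step 2: Comparison of logarithms.* Put $R=L^{-1/(2s^2)}$ and $p_z=\sum_{j<s}(zU)^j/j!$. For complex $z$ with $|z|\le R$, let $f$ be one of the following functions:

- $p_z$;
- $e^{zU}$, provided that $|\operatorname{Re}z|\le1$;
- $e^{zY}$, provided that $\operatorname{Re}z=0$.

With $b=(1+|z|)^s$, each of them satisfies $|f-1-zU|\le Cb(U^2+|V|)$. Hence (C.2), (C.4), and (C.5) give

$$N|Ef-1|\le Cb,\qquad \nu(f-Ef)\le CbL^{1/s}.$$

Both $b/N$ and $bL^{1/s}$ are $O(L^{1/(2s)})$. For small $L$, we thus have $|Ef-1|\le\frac12$, and Lemma 4 applies to $g=f/Ef-1$. Using principal logarithms, define

$$\Lambda(f)=N\log Ef+\log Z(f/Ef).$$

Then $e^{\Lambda(f)}=Z(f)$ and $|\Lambda(f)|\le Cb$. If $f$ and $\tilde f$ are two of these functions at the same $z$, and $|f|\le e$, Lemma 4 also gives

$$|\Lambda(f)-\Lambda(\tilde f)|\le CN\|f-\tilde f\|_1+CbL^{1/s}N^{1/s'}\|f-\tilde f\|_{s'}.$$

Now $|e^{zU}-p_z|\le C|z|^s|U|^s$ and $|e^{itY}-e^{itU}|\le|t||V|$. By (C.4) and $1/s+1/s'=1$, we obtain, in the ranges just specified,

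$$|\Lambda(e^{zU})-\Lambda(p_z)|\le CL|z|^s(1+|z|)^s,\qquad |\Lambda(e^{itY})-\Lambda(e^{itU})|\le CL|t|(1+|t|)^s.\tag{C.7}$$

*Step 3: Taylor expansion.* The function $\Lambda(p_z)=\sum_{j\ge1}c_jz^j$ is holomorphic on $|z|\le R$ and is bounded there by $CR^s$. For $|t|\le R/2$, Cauchy's estimate gives

$$\sum_{j\ge m_0}|c_j||t|^j\le CR^{s-m_0}|t|^{m_0}=CL|t|^{m_0}.$$

On the unit disk, $\Lambda(e^{zU})$ is the cumulant generating function of $S(U)$. Cauchy's estimate on the unit circle and (C.7) give $|c_j-\tilde\kappa_j/j!|\le CL$. Combining these bounds with (C.6) and (C.7), we have, for $|t|\le R/2$,

$$\psi(t)=\exp\Big\{-\frac{t^2}2+\sum_{j=3}^{s-1}\frac{\kappa_j(it)^j}{j!}+\mathcal E(t)\Big\},\qquad |\mathcal E(t)|\le CL(|t|+|t|^{m_0}).\tag{C.8}$$

*Step 4: Exponentiation.* Let $t_0=L^{-1/m_0}$, and first suppose that $|t|\le t_0$. For small $L$, we have $t_0\le R/2$, $|\mathcal E(t)|\le C$, and

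$$w_0:=\varepsilon^{-1}(1+|t|)^{-3}\ge2.$$

Take $z=it$ in (6). On $|w|\le w_0$, the exponent there is $O(\min(1,|t|))$, by (C.2) and because $j\le3(j-2)$ for $j\ge3$. Cauchy's estimate in $w$, applied to the exponential minus 1, gives

$$\sum_{l\ge s-2}|Q_l(it)|\le C|t|w_0^{-(s-2)}=CL|t|(1+|t|)^{3(s-2)}.$$

With (C.8), this proves the lemma for $|t|\le t_0$.

If $t_0<|t|\le\sigma\tau_0$, then $1\le L|t|^{m_0}$. Lemma 3 and (C.3) give

$$|\psi(t)|+|\hat G_s(t)|\le Ce^{-t^2/27}\le CL|t|^{m_0}e^{-t^2/27},$$

which again implies the required bound. ∎

*Proof of Theorem 2.* For $|t|\ge\sigma\tau_0$, (C.2) gives $1\le CL|t|^{s-2}$. Hence, by (C.3),

$$|\psi(t)|\le CL|t|^{s-2},\qquad |\hat G_s(t)|\le CLe^{-t^2/5}\qquad(|t|\ge\sigma\tau_0).\tag{C.9}$$

These bounds and Lemma 5 prove (a).

If $L\ge1$, part (b) follows from (C.3). Otherwise, $\sup|G_s'|\le C$ and $\sigma\tau_0\ge1/96$. The function $G_s$ has bounded variation, with limits 0 and 1, so Esseen's smoothing inequality (Petrov 1975, chap. V) gives

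$$\sup_x|P(W\le x)-G_s(x)|\le C\int_{-\sigma\tau_1}^{\sigma\tau_1}\frac{|\psi(t)-\hat G_s(t)|}{|t|}\,dt+\frac{C\sup|G_s'|}{\sigma\tau_1}.$$

The range $|t|\le\sigma\tau_0$ contributes $O(L)$, by Lemma 5. On the remaining range, $\hat G_s$ contributes $O(L)$, by (C.9). Lemma 3 and the substitution $t=\sigma\tau$ bound the contribution of $\psi$ by a constant times the integral in (8). ∎

*Proof of Theorem 3.* In the proof of Lemma 3, $Ah(\mathbf X_1)+Ah(\mathbf X_2)$ is determined by $B$. Thus $T-T'$ is integer valued, and

$$3v/2\le E(T-T')^2\le E|T-T'|^3\le64E|\rho|^3.$$

Hence $\tau_0\le4/3<\pi$. With $x=(m-NEh)/\sigma$, Fourier inversion gives

$$\sigma P(S(h)=m)-G_s'(x)=\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}e^{-itx}\psi(t)\,dt-\frac1{2\pi}\int_{-\infty}^\infty e^{-itx}\hat G_s(t)\,dt.$$

Use Lemma 5 on $|t|\le\sigma\tau_0$. Outside that range, use (C.9) for $\hat G_s$ and Lemma 3 for $\psi$. This gives (13). ∎
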